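\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\Pp}[2]{\mathbb{P}_{{#1}}\left\{{#2}\right\}}
\newcommand{\One}[1]{{\mathbbm{1}}\left\{{#1}\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Permutation tests using\\ signed permutation distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramdas, Barber, Cand\`es and Tibshirani showed that any distribution over permutations can be used to build a valid test of exchangeability, including distributions that move only a few of the $n$ observations. We determine how much of the full permutation p-value can be recovered from $M$ evaluations of an arbitrary statistic, at permutations that each move at most $k$ observations. For $2\le k\le n/32$ and $M\ge2$, the smallest possible worst-case mean error under the null is
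\[
\exp\{-\Theta(1+\Lambda)\},\qquad \Lambda=\frac kn\min\{k,\log M\}.
\]
The upper bound is attained by allowing the permutation distribution to have negative weights. These weights depend on neither the data nor the statistic, while the lower bound covers all adaptive procedures. An additive correction gives a p-value that is valid in finite samples. When $\Lambda\to\infty$, it is asymptotically equivalent to the full permutation p-value, for every statistic, under the null and under contiguous alternatives. For instance, $n$ evaluations suffice once $k\gg n/\log n$. The results concern rates, and our constants are not of practical size.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)\in\Xcal^n$ be the observed data, and consider the hypothesis
\[
H_0:\ \text{the distribution of $X$ is exchangeable}.
\]
We are given a statistic $T:\Xcal^n\to\R$, whose large values count against $H_0$. For $\sigma$ in the symmetric group $\Scal_n$, write $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. The full permutation p-value is
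\begin{equation}\label{eq:full}
P^*=\frac1{n!}\sum_{\sigma\in\Scal_n}\One{T(X_\sigma)\ge T(X)}.
\end{equation}
It is valid, in the sense that $\Pp{H_0}{P^*\le\alpha}\le\alpha$ for every $\alpha\in[0,1]$.

Building on \citet{hemerik} and \citet{besag}, \citet{rbct} showed that validity requires neither a group nor uniform sampling. If $\sigma_0,\dots,\sigma_M$ are exchangeable random permutations, independent of $X$, then
\begin{equation}\label{eq:rbct}
P_{\rm exch}=\frac{1+\sum_{m=1}^M\One{T(X_{\sigma_0^{-1}\circ\sigma_m})\ge T(X)}}{1+M}
\end{equation}
is a valid p-value.\footnote{We have $(x_\sigma)_\tau=x_{\sigma\circ\tau}$, so the comparison vectors in \eqref{eq:rbct} are $(X_{\sigma_0^{-1}})_{\sigma_m}$. This is the construction of \citet{rbct}, who write the composition in the opposite order.} One can therefore run a test that never strays far from the observed data. Their motivating example uses single swaps, and they ask what happens to power when only a subset of $\Scal_n$ is available.

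We study this question for the permutations that move few observations. Let
\[
|\sigma|=\#\{i:\sigma(i)\ne i\}.
\]
A \emph{$(k,M)$-local procedure} is given $X$ and an independent random seed, and returns a number. It may evaluate $T$ at $X$ and at up to $M$ further points $X_{\sigma_1},\dots,X_{\sigma_M}$, with every $|\sigma_m|\le k$, and it has no other access to $T$. Each $\sigma_m$ may depend on $X$, the seed and the values already seen. The procedure is \emph{nonadaptive} if the $\sigma_m$ depend only on $X$ and the seed.

As an example, let $(X_i,Y_i)$ be i.i.d.\ pairs of signs, and test for independence by conditioning on $Y$:
\begin{equation}\label{eq:model}
X_i,Y_i\in\{\pm1\},\quad \E X_i=\E Y_i=0,\quad \E X_iY_i=\theta\in[0,1),\quad T(x)=\ip xY.
\end{equation}
The full permutation test has nontrivial power at $\theta=h/\sqrt n$, for fixed $h>0$. In contrast, if \eqref{eq:rbct} moves only $k=o(n)$ observations, its power is at most $\alpha+o(1)$, however large $M$ is (Section~\ref{sec:power}). It is natural to suspect that the nearby values of $T$ do not contain the necessary information. We will see that they do, for much smaller $k$ and for every statistic.

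\subsection{Contributions}

Throughout, $2\le k\le n$ and $M\ge2$ are integers, and
\begin{equation}\label{eq:Lambda}
\Lambda=\frac kn\min\{k,\log M\}.
\end{equation}
Our main result, Theorem~\ref{thm:upper}, gives a $(k,M)$-local estimate of $P^*$ whose error under $H_0$ is at most $Ce^{-c\Lambda}$, for every statistic. It is a Monte Carlo average against a fixed permutation distribution with some negative weights, and it leads to an exactly valid p-value. Theorem~\ref{thm:lower} shows that, for $k\le n/32$, every $(k,M)$-local procedure has worst-case error at least $c'e^{-C'\Lambda}$. In this range, $P^*$ can thus be estimated consistently, uniformly over statistics and null distributions, if and only if
\[
k\gg\sqrt n\qquad\text{and}\qquad k\log M\gg n.
\]
Theorem~\ref{thm:power} shows that the same parameter governs the power of valid nonadaptive procedures in the example \eqref{eq:model}. Theorem~\ref{thm:gap} extends the construction, with a weaker bound, to other notions of locality.

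The closest earlier results are the local estimators of \citet{np} for the mean of a fixed function on the hypercube, and the extrapolation method of \citet{segal} for particular two-sample statistics. We compare with these in Section~\ref{sec:literature}.

\section{A signed permutation test}

\subsection{Testing with a signed distribution}

A \emph{signed distribution} is a function $w:\Scal_n\to\R$ with $\sum_\sigma w(\sigma)=1$. Write $\|w\|_1=\sum_\sigma|w(\sigma)|$ and
\[
P_w=\sum_{\sigma\in\Scal_n}w(\sigma)\One{T(X_\sigma)\ge T(X)}.
\]
To estimate $P_w$, draw $\sigma_1,\dots,\sigma_M$ i.i.d.\ from $|w|/\|w\|_1$, independently of $X$, and set
\begin{equation}\label{eq:hatP}
\widehat P=\frac{\|w\|_1}M\sum_{m=1}^M\operatorname{sign}(w(\sigma_m))\One{T(X_{\sigma_m})\ge T(X)}.
\end{equation}
Given $X$, this has mean $P_w$ and variance at most $\|w\|_1^2/M$. For a random variable $V$, we write $\|V\|_p=(\E|V|^p)^{1/p}$.

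\begin{theorem}\label{thm:upper}
There are universal constants $c,C>0$ with the following property. For all $n,k,M$, there is a signed distribution $w$ supported on $\{\sigma:|\sigma|\le k\}$ such that, for every statistic $T$ and every exchangeable $X$,
\[
\|\widehat P-P^*\|_2\le\varepsilon:=Ce^{-c\Lambda}.
\]
\end{theorem}

The proof, in Section~\ref{sec:proof}, gives $w$ explicitly, with $C=16$ and $c=10^{-5}$. We first describe some consequences. Since $\varepsilon$ is known and does not depend on $T$ or on the null distribution, we can correct for it.

\begin{corollary}\label{cor:valid}
In the setting of Theorem~\ref{thm:upper}, let $\delta=\varepsilon^{2/3}$ and
\begin{equation}\label{eq:P}
P=\min\big\{1,\ \max\{\widehat P,0\}+2\delta\big\}.
\end{equation}
Then $\Pp{H_0}{P\le\alpha}\le\alpha$ for all $\alpha\in[0,1]$. If the distribution of $X$ has density $L$ with respect to an exchangeable distribution $Q_0$, then
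\begin{equation}\label{eq:transfer}
\PP{|P-P^*|>3\delta}\le\big(\delta\,\E_{Q_0}L^2\big)^{1/2}.
\end{equation}
If $\Lambda\to\infty$, then $P-P^*\to0$ in probability, for any sequence of statistics and any sequence of distributions contiguous to exchangeable ones.
\end{corollary}

\begin{proof}
Let $A=\{|\widehat P-P^*|>\delta\}$. Under $H_0$, this event has probability at most $\varepsilon^2/\delta^2=\delta$. Fix $\alpha<1$. If $\alpha<2\delta$, then $P>\alpha$ always. Otherwise, $P\le\alpha$ implies that $A$ occurs or $P^*\le\alpha-\delta$, which has probability at most $\delta+(\alpha-\delta)$. Outside $A$ we have $|P-P^*|\le3\delta$, so the other two claims follow from Cauchy--Schwarz and from contiguity.
\end{proof}

\paragraph{Exhaustive enumeration.} Take $M\ge e^k$, so that $\Lambda=k^2/n$. By Jensen's inequality, the error bound also holds with $P_w$ in place of $\widehat P$. We obtain a valid p-value with no external randomization, which is asymptotically equivalent to $P^*$ in the above sense as soon as $k\gg\sqrt n$.

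\paragraph{Polynomially many permutations.} If $\log M\le k$, the error is at most $CM^{-ck/n}$. With $M=n$, it vanishes when $k\gg n/\log n$. If each permutation may move a fixed fraction of the data, however small, then error $\varepsilon$ is reached with a number of evaluations polynomial in $1/\varepsilon$, for all large $n$.

\paragraph{The role of negative weights.} We will construct probability distributions $q_\rho$, for $\rho\in[0,1]$, that run from the uniform distribution at $\rho=0$ to the point mass at $\Id$ at $\rho=1$. Locality only lets us sample from $q_\rho$ when $\rho$ is close to $1$. Negative weights let us extrapolate from there to $\rho=0$.

Let $\Omega=[1]\times[2]\times\dots\times[n]$, with the uniform distribution, where $[i]=\{1,\dots,i\}$. The Fisher--Yates encoding
\[
\pi(u)=(n\ u_n)\circ\dots\circ(2\ u_2)\circ(1\ u_1)
\]
is a bijection from $\Omega$ to $\Scal_n$. Here $(i\ j)$ swaps $i$ and $j$, and $(i\ i)=\Id$. Draw $U$ from $\Omega$. Form $U'$ by \emph{$\rho$-resampling}: independently for each coordinate, keep $U_i$ with probability $\rho$ and redraw it otherwise. We define $q_\rho$ as the distribution of $\pi(U)^{-1}\circ\pi(U')$.

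If $u$ and $u'$ differ only in coordinate $i$, then $\pi(u)^{-1}\circ\pi(u')$ is conjugate to $(i\ u_i)\circ(i\ u_i')$, so it moves at most three indices. Changing one coordinate at a time and using $|\sigma\circ\tau|\le|\sigma|+|\tau|$, we get
\begin{equation}\label{eq:lipschitz}
|\pi(u)^{-1}\circ\pi(u')|\le3\,\#\{i:u_i\ne u_i'\}.
\end{equation}

\begin{example}
Let $T(x)=x_n$. Since $\pi(u)$ maps $n$ to $u_n$, a draw from $q_\rho$ keeps the last observation with probability $\rho$, and otherwise replaces it by a uniformly chosen one. Hence $P_{q_\rho}=\rho+(1-\rho)P^*$, which is never below $\rho$. The signed distribution $w=(q_\rho-\rho q_1)/(1-\rho)$ gives $P_w=P^*$ exactly.
\end{example}

For a general statistic, $P_{q_\rho}$ is a polynomial in $\rho$ of degree up to $n$. The main step is to show that its coefficients grow slowly, at a rate that depends on neither $n$ nor $T$.

\subsection{Two lemmas}

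\begin{lemma}\label{lem:coef}
Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be any product of finite probability spaces, let $f:\Omega\to\R$, and let $U$ be a draw from $\Omega$. For a $\rho$-resampling $U'$ of $U$, define
\[
g^f_u(\rho)=\PP{f(U')\ge f(u)\mid U=u}.
\]
Then $g^f_u(\rho)=\sum_{j=0}^n\Gamma_j(u)\rho^j$, where $\|\Gamma_j(U)\|_2\le192j^2$ for every $j\ge1$.
\end{lemma}

If the threshold $f(u)$ were replaced by a constant, the coefficients would be orthogonal components of an indicator function, and would have norm at most $1$. The difficulty is that the threshold depends on the point at which these components are evaluated.

\begin{proof}
Let $E_i$ be the operator that averages over coordinate $i$. For $z\in\mathbb C$, set $K_z=\prod_{i=1}^n(E_i+z(I-E_i))$. The $E_i$ are commuting orthogonal projections. Hence $K_zK_{z'}=K_{zz'}$, and $K_z$ is a contraction on complex $L^2(\Omega)$ when $|z|\le1$. We have
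\[
g^f_u(z)=\big(K_z\One{f\ge f(u)}\big)(u)
\]
for $z\in[0,1]$. This is a polynomial of degree at most $n$, which we extend to $z\in\mathbb C$.

\emph{Step 1: a fixed alphabet.} Suppose that $\Omega=[B]^n$ with the uniform distribution, where $B\ge4$. We claim that
\begin{equation}\label{eq:step1}
\|g^f_U(\zeta)\|_2\le\tfrac32B^2\qquad\text{for }|\zeta|\le r:=1-2/B.
\end{equation}
Let $\eta=B^{-2}$, and define $p>2$ by $1/p=1/2-\eta$. The general hypercontractivity theorem \citep[Chapter 10]{odonnell} states that $\|K_r\phi\|_p\le\|\phi\|_2$ for all real functions $\phi$ on $[B]^n$, provided that $0\le r\le(p-1)^{-1/2}B^{-(1/2-1/p)}$. This condition holds, because
\[
\tfrac12\log(p-1)+\eta\log B=\operatorname{artanh}(2\eta)+\eta\log B\le\frac{3+\log B}{B^2}\le\frac2B\le-\log r.
\]
The inequality extends to complex $\phi$, since $|K_r\phi|\le K_r|\phi|$. Writing $K_\zeta=K_rK_{\zeta/r}$, we obtain
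\begin{equation}\label{eq:hyper}
\|K_\zeta\phi\|_p\le\|\phi\|_2\qquad\text{for }|\zeta|\le r.
\end{equation}

We now control all thresholds at once, by the dyadic argument of \citet{ck}. List the points of $\Omega$ as $v_1,v_2,\dots$ in nonincreasing order of $f$. For $s\in[0,1]$, let $\phi_s(v_i)=\min\{1,(B^ns-i+1)_+\}$. These functions take values in $[0,1]$, are continuous and nondecreasing in $s$, and have mean $s$. Every indicator $\One{f\ge f(u)}$ is one of them. The increments
\[
D_{t,i}=\phi_{i2^{-t}}-\phi_{(i-1)2^{-t}},\qquad t\ge1,\quad 1\le i\le2^t,
\]
satisfy $\|D_{t,i}\|_2^2\le2^{-t}$. For a dyadic rational $s\in[0,1)$, the function $\phi_s$ is a sum of such increments, with at most one for each $t$. By continuity and \eqref{eq:hyper},
\[
\Big\|\sup_s|K_\zeta\phi_s|\Big\|_p\le\sum_{t\ge1}\Big(\sum_{i=1}^{2^t}\|K_\zeta D_{t,i}\|_p^p\Big)^{1/p}\le\sum_{t\ge1}2^{-t\eta}\le\frac1{\eta\log2}\le\tfrac32B^2.
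\]
This proves \eqref{eq:step1}.

\emph{Step 2: an arbitrary product space.} For $i\in[n]$ and $b\in[B]$, draw $A_{i,b}$ from $\Omega_i$, all independently. For $v\in[B]^n$, write $A(v)=(A_{1,v_1},\dots,A_{n,v_n})$. Let $V$ be uniform on $[B]^n$ and let $V'$ be a $\zeta$-resampling of $V$, both independent of $A$. Then $U=A(V)$ is a draw from $\Omega$.

Independently over $i$, we have $V_i'=V_i$ with probability $z=\zeta+(1-\zeta)/B$, and otherwise $A_{i,V_i'}$ is a fresh draw from $\Omega_i$. Thus $A(V')$ is a $z$-resampling of $U$, and
\[
g^f_U(z)=\E\big[g^{f\circ A}_V(\zeta)\mid U\big]
\]
for $\zeta\in[0,1]$. Both sides are polynomials in $\zeta$, so the identity holds for all complex $\zeta$. If $|z|\le1-4/B$, then
\[
|\zeta|=\frac{|Bz-1|}{B-1}\le\frac{B-3}{B-1}\le1-\frac2B.
\]
Jensen's inequality and \eqref{eq:step1}, applied conditionally on $A$, give $\|g^f_U(z)\|_2\le\frac32B^2$ for all such $z$.

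\emph{Step 3: the coefficients.} Given $j\ge1$, take $B=8j$. Cauchy's formula on the circle $|z|=1-1/(2j)$, followed by Minkowski's inequality, gives
\[
\|\Gamma_j(U)\|_2\le\Big(1-\frac1{2j}\Big)^{-j}\cdot\tfrac32(8j)^2\le192j^2.\qedhere
\]
\end{proof}

The second lemma supplies the extrapolation weights. For a polynomial $\psi$, let $\|\psi\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Let $\Ch_d$ be the Chebyshev polynomial of degree $d\ge1$. We use the facts that $|\Ch_d|\le1$ on $[-1,1]$, $\Ch_d(1)=1$ and $\Ch_d'(1)=d^2$. The recurrence $\Ch_{d+1}=2x\Ch_d-\Ch_{d-1}$ also gives $\|\Ch_d\|_1\le3^{d-1}$.

\begin{lemma}\label{lem:poly}
Let $d\ge6$ and $\ell\ge4$ be integers, and set $\kappa=32/(d^2\ell)$ and $\rho=e^{-\kappa}$. There is a real polynomial $\psi$ of degree at most $3d\ell$ such that
\[
\psi(1)=1,\qquad\|\psi\|_1\le e^{3d\ell},\qquad\sum_{j\ge1}192j^2|\psi(\rho^j)|\le2^{-\ell-1}.
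\]
\end{lemma}

\begin{proof}
Define
\[
F(x)=\frac{x(1-\Ch_d(x))}{d^2(1-x)},\qquad\psi(x)=F(x)^{\ell+4}\prod_{i=1}^\ell\frac{x-\rho^i}{1-\rho^i}.
\]
Here $F$ is a polynomial of degree $d$ with $F(1)=1$. So $\psi(1)=1$, and $\psi$ has degree $d(\ell+4)+\ell\le3d\ell$.

The $d$ coefficients of $(1-\Ch_d)/(1-x)$ are partial sums of the coefficients of $1-\Ch_d$, so $\|F\|_1\le3^d$. Since $\kappa\ell\le1$, we have $1-\rho^i\ge\kappa i/2$ for $i\le\ell$. The product over $i$ therefore has norm at most
\[
\frac{(4/\kappa)^\ell}{\ell!}\le\Big(\frac{ed^2}8\Big)^\ell\le2^{d\ell}.
\]
It follows that $\|\psi\|_1\le9^{d\ell}2^{d\ell}\le e^{3d\ell}$.

For $1\le j\le\ell$ we have $\psi(\rho^j)=0$. For $j>\ell\ge i$,
\[
0\le F(\rho^j)\le\frac2{d^2(e^{\kappa j}-1)}\le\frac\ell{16j},\qquad
\frac{|\rho^j-\rho^i|}{1-\rho^i}\le\frac{1-\rho^j}{1-\rho^i}\le\frac ji,
\]
where the last step uses the concavity of $t\mapsto1-\rho^t$. Hence
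\[
|\psi(\rho^j)|\le\frac{j^\ell}{\ell!}\Big(\frac\ell{16j}\Big)^{\ell+4}\le\Big(\frac e{16}\Big)^\ell\Big(\frac\ell{16j}\Big)^4.
\]
As $\sum_{j>\ell}j^{-2}\le1/\ell$, the sum in the lemma is at most $192\cdot16^{-4}\,\ell^3(e/8)^\ell\,2^{-\ell}$. Finally, $\ell^3(e/8)^\ell\le\ell^3e^{-\ell}<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

Set
\[
d=\Big\lceil\frac{1800n}k\Big\rceil,\qquad\ell=\Big\lfloor\frac{\min\{k,\log M\}}{30d}\Big\rfloor.
\]
Since $d\le1801n/k$, we have $\ell\ge\Lambda/54030-1$, and so $8\cdot2^{-\ell}\le16e^{-\Lambda/10^5}$. It is enough to achieve error $8\cdot2^{-\ell}$. If $\ell\le3$, the point mass at $\Id$ does so. Assume from now on that $\ell\ge4$.

First, we expand $P_{q_\rho}$ in powers of $\rho$. Draw $U$ uniformly from $[1]\times\dots\times[n]$, independently of $X$, and let $Z=X_{\pi(U)^{-1}}$. By exchangeability, $Z$ is independent of $U$. Define
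\[
f(u)=T(Z_{\pi(u)})=T(X_{\pi(U)^{-1}\circ\pi(u)}).
\]
The function $f$ is determined by $Z$, and $f(U)=T(X)$. By the definition of $q_\rho$, we have $P_{q_\rho}=\E[g^f_U(\rho)\mid X]$. Apply Lemma~\ref{lem:coef} conditionally on $Z$, and put $\bar\Gamma_j=\E[\Gamma_j(U)\mid X]$. Since $q_0$ is uniform, we obtain
\begin{equation}\label{eq:expand}
P_{q_\rho}=P^*+\sum_{j=1}^n\bar\Gamma_j\rho^j\quad\text{for all }\rho\in[0,1],\qquad\|\bar\Gamma_j\|_2\le192j^2.
\end{equation}

Next, take $\rho=e^{-\kappa}$ and $\psi(x)=\sum_ia_ix^i$ from Lemma~\ref{lem:poly}, and let $\widetilde w=\sum_ia_iq_{\rho^i}$. As $\sum_ia_i=1$, this is a signed distribution, and \eqref{eq:expand} gives
\begin{equation}\label{eq:bias}
\|P_{\widetilde w}-P^*\|_2=\Big\|\sum_{j=1}^n\bar\Gamma_j\,\psi(\rho^j)\Big\|_2\le2^{-\ell-1}.
\end{equation}

We now enforce locality. Obtain $q'_i$ from $q_{\rho^i}$ by moving all the mass on $\{|\sigma|>k\}$ to $\Id$, and define
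\[
w=\sum_ia_iq'_i.
\]
For $i\le3d\ell$, the number of coordinates redrawn in a $\rho^i$-resampling is binomial, with mean at most $3d\ell\kappa n=96n/d\le k/18$. A binomial variable with mean $\mu$ is at least $t\ge6\mu$ with probability at most $(e\mu/t)^t\le2^{-t}$. By \eqref{eq:lipschitz}, the mass that we moved is therefore at most $2^{-k/3}\le2^{-10d\ell}$. Thus
\begin{equation}\label{eq:trunc}
|P_w-P_{\widetilde w}|\le e^{3d\ell}2^{-10d\ell}\le e^{-3d\ell}.
\end{equation}

Finally, $\|w\|_1\le\|\psi\|_1\le e^{3d\ell}$ and $M\ge e^{30d\ell}$, so $\|\widehat P-P_w\|_2\le e^{-12d\ell}$. Adding this to \eqref{eq:bias} and \eqref{eq:trunc} gives $\|\widehat P-P^*\|_2\le2^{-\ell}$. \qed

\medskip
To run the test, one need not compute $w$. One can draw $i$ with probability $|a_i|/\|\psi\|_1$, draw $\sigma$ from $q_i'$, and give the comparison the weight $\|\psi\|_1\operatorname{sign}(a_i)$. The last paragraph of the proof applies unchanged.

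\section{Limits of local procedures}

\subsection{A matching lower bound}

The exponent in Theorem~\ref{thm:upper} is optimal up to a constant factor. This remains true if we allow adaptive permutations, arbitrary use of the values of $T$, and outputs that are not valid p-values.

\begin{theorem}\label{thm:lower}
There are universal constants $c',C'>0$ with the following property. Let $\Xcal=\R$ and $2\le k\le n/32$. For every $(k,M)$-local procedure, with output $\widetilde P$, there are an exchangeable $X$ and a statistic $T$ such that
\[
\E|\widetilde P-P^*|\ge c'e^{-C'\Lambda}.
\]
\end{theorem}

The constant output $1/2$ has error at most $1/2$. Together with Theorems~\ref{thm:upper} and~\ref{thm:lower}, this shows that the minimax error is $\exp\{-\Theta(1+\Lambda)\}$.

\begin{proof}
Let $X$ be a uniformly random arrangement of $\lfloor n/2\rfloor$ copies of $1$, as many copies of $-1$, and one $0$ if $n$ is odd. For $y\in\{\pm1\}^n$, let $T_y(x)=\One{\ip xy>0}$. The set of arrangements is symmetric under negation, so $P^*\le1/2$ whenever $T_y(X)=1$. For the constant statistic $T\equiv1$, we have $P^*=1$. Let $\Delta$ be the largest mean error of the procedure over these statistics.

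Run the procedure on $T\equiv1$. Call its output $\widetilde P_0$ and its permutations $\sigma_1,\dots,\sigma_M$, and put $\sigma_0=\Id$. Then
\begin{equation}\label{eq:const}
\E(\widetilde P_0-1/2)_+\ge1/2-\Delta.
\end{equation}
Condition on $X$ and the seed, and define
\[
\mathcal G=\big\{y\in\{\pm1\}^n:\ip{X_{\sigma_m}}y>0\text{ for }m=0,\dots,M\big\}.
\]
For $y\in\mathcal G$, a run on $T_y$ receives the same answers at every step. It returns $\widetilde P_0$, although $P^*\le1/2$. It remains to show that $\mathcal G$ is large.

Set $\mu=4(1+4\sqrt\Lambda)/\sqrt n$. Since $n\ge64$ and $\Lambda\le k^2/n$, we have $\mu\le1/2+16k/n\le1$. Let $Y$ have independent $\pm1$ entries with means $\mu X_i$, and write $W=Y-\mu X$ and $v_m=X-X_{\sigma_m}$. Because $\ip{X_{\sigma_m}}X\ge n-1-2k\ge n/2$,
\[
\ip{X_{\sigma_m}}Y\ge\frac{\mu n}2-|\ip XW|-R,\qquad\text{where }R=\max_{0\le m\le M}\ip{v_m}W\ge0.
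\]
Each $v_m$ has at most $k$ nonzero entries, of size at most $2$, so $R\le4k$. By Hoeffding's lemma, each $\ip{v_m}W$ is sub-Gaussian with variance proxy $4k$, so also
\[
\E R\le\sqrt{8k\log(M+1)}\le4\sqrt{k\log M}.
\]
Thus $\E R\le4\sqrt{n\Lambda}$. Moreover, $\E|\ip XW|\le\sqrt n$. By Markov's inequality and the choice of $\mu$, we get $\PP{Y\in\mathcal G}\ge1/2$.

The density of $Y$ with respect to the uniform distribution has second moment $\prod_i(1+\mu^2X_i^2)\le e^{n\mu^2}\le e^{32+512\Lambda}$. By Cauchy--Schwarz,
\[
2^{-n}|\mathcal G|\ge b:=\tfrac14e^{-32-512\Lambda}.
\]
This holds for every value of $X$ and of the seed. Averaging the error on $T_y$ over a uniform $y$ and using \eqref{eq:const}, we find $\Delta\ge b(1/2-\Delta)$. Hence $\Delta\ge b/4$.
\end{proof}

The proof also indicates why Corollary~\ref{cor:valid} restricts the alternative. If $\ip Xy>2k$, then $T_y$ is constant on all the points a local procedure can reach, and an unrestricted alternative can put all its mass on such data.

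\subsection{Power for the correlation statistic}\label{sec:power}

Theorem~\ref{thm:lower} concerns estimation, and it uses statistics with many ties. We now show that the same obstruction limits power in the example \eqref{eq:model}. Recall that a local procedure learns about $Y$ only through $T$.

\begin{theorem}\label{thm:power}
Suppose that a $(k,M)$-local procedure returns a valid p-value $\widetilde P$ for every statistic, when $X$ is uniform on $\{\pm1\}^n$. In the model \eqref{eq:model}, with $\beta=\operatorname{artanh}\theta$,
\[
\Pp\theta{\widetilde P\le\alpha}\le\alpha e^{4\beta k}.
\]
If the procedure is nonadaptive, then also
\[
\Pp\theta{\widetilde P\le\alpha}\le\alpha+4\beta\sqrt{k\log(M+1)}.
\]
\end{theorem}

The idea is that, near $X$, a real association looks like one found by searching over many candidate vectors $y$. We carry out the search with the standard coupling by exponential clocks \citep[see][]{angel,li}.

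\begin{proof}
The conditional distribution of $Y$ given $X=x$ is $p(y\mid x)=e^{\beta\ip xy}/(2\cosh\beta)^n$. Let $(\mathcal E_y)_{y\in\{\pm1\}^n}$ be i.i.d.\ standard exponential variables, independent of $X$ and the seed. Define
\[
\widehat y(x)=\arg\min_y\ \mathcal E_ye^{-\beta\ip xy},\qquad T^\dagger(x)=\ip x{\widehat y(x)}.
\]
Fix $x$, $y$ and a set $\Ncal\subseteq\{\pm1\}^n$ containing $x$. Up to a null event, $\widehat y\equiv y$ on $\Ncal$ exactly when $\mathcal E_{y'}>\mathcal E_y\max_{x'\in\Ncal}e^{\beta\ip{x'}{y'-y}}$ for all $y'\ne y$. Integrating over $\mathcal E_y$ gives
\begin{equation}\label{eq:clock}
\PP{\widehat y\equiv y\text{ on }\Ncal}=\Big(\sum_{y'}\max_{x'\in\Ncal}e^{\beta\ip{x'}{y'-y}}\Big)^{-1}=\frac{p(y\mid x)}{H(x,y,\Ncal)},
\end{equation}
where
\[
H(x,y,\Ncal)=\sum_{y'}p(y'\mid x)\max_{x'\in\Ncal}e^{\beta\ip{x'-x}{y'-y}}\ge1.
\]

Now let $\Ncal$ be a set, determined by $X$ and the seed, that contains $X$ and every point the procedure might evaluate. On the event in \eqref{eq:clock}, the procedure makes the same decision for $T^\dagger$ as for $\ip\cdot y$. These events are disjoint for different $y$. The procedure is valid for each realization of $T^\dagger$, so summing over $y$ gives
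\begin{equation}\label{eq:master}
\alpha\ge\E_\theta\big[\mathbbm 1\{\widetilde P\le\alpha\}/H\big],\qquad H=H(X,Y,\Ncal).
\end{equation}
The choice $\Ncal=\{X_\sigma:|\sigma|\le k\}$ gives $H\le e^{4\beta k}$, which proves the first claim.

For a nonadaptive procedure, take $\Ncal=\{X_{\sigma_0},\dots,X_{\sigma_M}\}$ with $\sigma_0=\Id$. By \eqref{eq:master}, the power is at most $\alpha+\E_\theta[1-1/H]\le\alpha+\log\E_\theta H$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$ and the seed. Then $\E_\theta H=\E e^{\beta R}$, where $R=\max_m\ip{X_{\sigma_m}-X}{Y'-Y}$. For $\lambda\ge\beta$, Jensen's inequality and Hoeffding's lemma give
\[
\log\E e^{\beta R}\le\frac\beta\lambda\log\E e^{\lambda R}\le\frac\beta\lambda\big(\log(M+1)+4k\lambda^2\big).
\]
Taking $\lambda=\sqrt{\log(M+1)/(4k)}$ proves the second claim if $\lambda\ge\beta$. If $\lambda<\beta$, the claimed bound exceeds $2\log(M+1)>1$ and holds trivially.
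\end{proof}

\paragraph{Local alternatives.} Fix $h>0$ and $\alpha\in(0,1)$, and let $\theta=h/\sqrt n$. If $\Lambda\to0$, Theorem~\ref{thm:power} shows that every valid nonadaptive procedure has power at most $\alpha+o(1)$. Suppose instead that $\Lambda\to\infty$. Given $Y$, the density of $X$ with respect to the uniform distribution has second moment $(1+\theta^2)^n\le e^{h^2}$, so $P-P^*\to0$ in probability by \eqref{eq:transfer}. Here $P^*$ is the one-sided p-value of Fisher's exact test. The signed test therefore has the same limiting power, $\Phi(h-\Phi^{-1}(1-\alpha))$, where $\Phi$ is the standard normal distribution function.

\paragraph{Exchangeable permutations.} For comparison, consider \eqref{eq:rbct} with $|\sigma_0^{-1}\circ\sigma_m|\le k$ for all $m$. A standard total variation argument, as in \citet{bcrt}, gives
\begin{equation}\label{eq:exchpower}
\Pp\theta{P_{\rm exch}\le\alpha}\le\alpha+\theta\sqrt k.
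\end{equation}
To see this, condition on $Y$. Let $\varphi_m(z)$ indicate that at most $\alpha(M+1)$ of the values $T(z_{\sigma_0}),\dots,T(z_{\sigma_M})$ are at least $T(z_{\sigma_m})$. For every $z$, the average of $\varphi_m(z)$ over $m$ is at most $\alpha$. By exchangeability of the permutations, the power is the average over $m$ of $\E\varphi_m(X_{\sigma_m^{-1}})$. Given the permutations, $X_{\sigma_m^{-1}}$ and $X_{\sigma_0^{-1}}$ have product distributions that differ in at most $k$ factors, each with Hellinger affinity $\sqrt{1-\theta^2}$. Their total variation distance is at most $\{1-(1-\theta^2)^k\}^{1/2}\le\theta\sqrt k$. Replacing each $X_{\sigma_m^{-1}}$ by $X_{\sigma_0^{-1}}$ proves \eqref{eq:exchpower}.

For example, take $M=n$ and $k=\lfloor n/\sqrt{\log n}\rfloor$. At $\theta=h/\sqrt n$, every test of the form \eqref{eq:rbct} has limiting power at most $\alpha$. With the same budget, the signed test has the limiting power of the full permutation test.

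\section{Connections to the literature}\label{sec:literature}

\subsection{Restricted permutations and extrapolation}

\citet{kim} study the power of \eqref{eq:rbct} for the difference in means and for asymptotically linear statistics. They obtain optimal local power when the individual and pairwise assignment probabilities approach those of complete randomization. \citet{ho} considers two-sample schemes built from restricted swaps. \citet{br} prove validity up to a factor of two for Monte Carlo p-values without joint exchangeability, with applications to constrained permutations. All these methods use nonnegative weights.

\citet{segal} group two-sample permutations by the number of observations exchanged, and use the trend across these groups to approximate small p-values. The idea of extrapolating in the distance from the observed data is thus already present in their work. Their justification is asymptotic and concerns functions of the two sample means. Theorem~\ref{thm:upper} shows that one fixed extrapolation rule works for all statistics, with a finite-sample bound.

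\subsection{Local estimators and polynomial approximation}

\citet{np} estimate the absolute mean of a fixed Boolean function on $\{\pm1\}^n$ from its values on a random Hamming ball of radius $r$, with error $\exp\{-\Omega(r^2/(n\log n))\}$; see also \citet{cps}. The scale $\sqrt n$ goes back to approximate inclusion--exclusion \citep{ln}, and the exponent $k^2/n$ to \citet{kls} and \citet{bcwz}. Lemma~\ref{lem:poly} follows a pattern from that literature, combining exact zeros at the first few points with a Chebyshev factor for the rest. Tradeoffs between the degree and the coefficient size of approximating polynomials are studied by \citet{hv}. A logarithmic gain from extrapolation also appears in the unseen species problem \citep{osw}.

A permutation p-value differs from the mean of a fixed function, because the function $\One{T(\cdot)\ge T(X)}$ depends on the center of the ball. In addition, the alphabets in the encoding of $\Scal_n$ grow with $n$. Lemma~\ref{lem:coef} handles both issues with no loss depending on $n$. This is what makes our upper and lower thresholds agree without logarithmic factors.

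\subsection{Markov chains with several steps}

Following \citet{besag}, \citet{rbct} note that their test can be run with several steps of the random walk generated by a distribution $q$. Signed combinations of these steps give a version of Theorem~\ref{thm:upper} for any symmetric $q$ with a known spectral gap. For a subgroup $G\subseteq\Scal_n$, let $P_G^*$ be the p-value \eqref{eq:full} with the average taken over $G$.

\begin{theorem}\label{thm:gap}
Let $q$ be a probability distribution on $G$ with $q(\sigma)=q(\sigma^{-1})$. Suppose that the operator $Kf(\tau)=\sum_\sigma q(\sigma)f(\tau\circ\sigma)$ has $L^2$ norm at most $1-\gamma$ on mean-zero functions, where $\gamma\in(0,1)$. For any integers $1\le N\le s$, there is a signed distribution $w$, supported on products of at most $s$ elements of the support of $q$, such that
\[
\|\widehat P-P_G^*\|_2\le2(1+\log_2|G|)\,e^{-\sqrt{\gamma sN}}+3^N/\sqrt M
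\]
for every statistic $T$ and every exchangeable $X$.
\end{theorem}

\begin{proof}
Let $b=\lfloor s/N\rfloor\ge s/(2N)$, and write
\[
\psi(x)=\frac{\Ch_N(e^{\gamma b}x^b)}{\Ch_N(e^{\gamma b})}=\sum_{i\le s}a_ix^i.
\]
Take $w=\sum_ia_iq^{*i}$, where $q^{*i}$ is the distribution after $i$ steps. Since $\Ch_N(u)\ge u^N$ for $u\ge1$, we have $\|w\|_1\le\|\psi\|_1\le3^N$, which accounts for the second term.

Since $e^{\gamma b}\ge\cosh\sqrt{2\gamma b}$, we have $\Ch_N(e^{\gamma b})\ge\cosh(N\sqrt{2\gamma b})\ge\frac12e^{\sqrt{\gamma sN}}$. Let $\Pi$ denote averaging over $G$. As $K$ is self-adjoint, $D=\psi(K)-\Pi$ has norm at most $2e^{-\sqrt{\gamma sN}}$.

Fix $x$ and put $f(\tau)=T(x_\tau)$. At the data $x_\tau$, the difference $P_w-P_G^*$ equals $(D\One{f\ge f(\tau)})(\tau)$. We bound it by the Rademacher--Menshov argument. Order $G$ by decreasing $f$. Each initial segment is a disjoint union of dyadic blocks, with at most one of each size, and there are at most $1+\log_2|G|$ sizes. The blocks $I$ of a given size are disjoint, so
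\[
\Big\|\max_I|D\mathbbm 1_I|\Big\|_2^2\le\sum_I\|D\mathbbm 1_I\|_2^2\le\|D\|^2.
\]
Summing over sizes bounds the root mean square difference, for uniform $\tau\in G$, by $(1+\log_2|G|)\|D\|$. The result follows because $X_\tau$ has the same distribution as $X$.
\end{proof}

The correction \eqref{eq:P}, with this bound as $\varepsilon$, again gives a valid p-value. Unlike the Besag--Clifford test, it requires a lower bound on the gap. As an illustration, the lazy walk by adjacent swaps has $\gamma=(1-\cos(\pi/n))/(n-1)$, by the theorem of \citet{clr} that its gap equals that of a single index. Taking $N=s$ and $M$ sufficiently large, we can estimate $P^*$ with null error $1/n$ using only permutations with $O(n^{3/2}\log n)$ inversions. A typical permutation has about $n^2/4$.

\section{Conclusion}

Permutations that move a vanishing fraction of the data can determine the full permutation p-value of an arbitrary statistic, up to a small mean error under the null. For $k\le n/32$, the parameter $\Lambda$ describes when this is possible, and it gives the error exponent up to a constant factor. Fixed signed weights attain this exponent, and adaptivity cannot improve its order in the worst case.

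Several questions remain. Our constants are far too large for routine use, and we do not know the best constant in the exponent. Our power guarantee covers alternatives close to an exchangeable distribution, so more distant alternatives need assumptions on $T$. Finally, the gain in power comes with a loss of robustness. The bound \eqref{eq:exchpower} protects tests of the form \eqref{eq:rbct} against mild departures from exchangeability, and this is one reason to use small permutations. The signed test uses equally small permutations and detects those departures, so this protection depends on how the permuted values are combined as well as on how far the data are moved.

\begin{thebibliography}{99}\small

\bibitem[Angel and Spinka(2019)]{angel}
O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

\bibitem[Barber and Ramdas(2026)]{br}
R.~F. Barber and A.~Ramdas. Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010, 2026.

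\bibitem[Barber et~al.(2023)]{bcrt}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. Conformal prediction beyond exchangeability. \emph{Annals of Statistics}, 51, 2023.

\bibitem[Besag and Clifford(1989)]{besag}
J.~Besag and P.~Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika}, 76, 1989.

\bibitem[Buhrman et~al.(1999)]{bcwz}
H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}, 1999.

\bibitem[Caputo et~al.(2010)]{clr}
P.~Caputo, T.~M. Liggett, and T.~Richthammer. Proof of Aldous' spectral gap conjecture. \emph{Journal of the American Mathematical Society}, 23, 2010.

\bibitem[Chen et~al.(2025)]{cps}
X.~Chen, S.~Patel, and R.~A. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.

\bibitem[Christ and Kiselev(2001)]{ck}
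M.~Christ and A.~Kiselev. Maximal functions associated to filtrations. \emph{Journal of Functional Analysis}, 179, 2001.

\bibitem[Hemerik and Goeman(2018)]{hemerik}
J.~Hemerik and J.~Goeman. Exact testing with random permutations. \emph{TEST}, 27, 2018.

\bibitem[Ho(2025)]{ho}
J.~Ho. Restricted block permutation for two-sample testing. arXiv:2512.00668, 2025.

\bibitem[Huang and Viola(2022)]{hv}
X.~Huang and E.~Viola. Approximate degree, weight, and indistinguishability. \emph{ACM Transactions on Computation Theory}, 14, 2022.

\bibitem[Kahn et~al.(1996)]{kls}
J.~Kahn, N.~Linial, and A.~Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16, 1996.

\bibitem[Kim and Kim(2026)]{kim}
Y.~Kim and I.~Kim. When do generalized permutation tests achieve optimal power? A dispersion characterization. arXiv:2606.00578, 2026.

\bibitem[Li and Anantharam(2021)]{li}
C.~T. Li and V.~Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Transactions on Information Theory}, 67, 2021.

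\bibitem[Linial and Nisan(1990)]{ln}
N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10, 1990.

\bibitem[Nadimpalli and Patel(2024)]{np}
S.~Nadimpalli and S.~Patel. Optimal non-adaptive tolerant junta testing via local estimators. arXiv:2404.13502, 2024.

\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Orlitsky et~al.(2016)]{osw}
A.~Orlitsky, A.~T. Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 113, 2016.

\bibitem[Ramdas et~al.(2023)]{rbct}
A.~Ramdas, R.~F. Barber, E.~J. Cand\`es, and R.~J. Tibshirani. Permutation tests using arbitrary permutation distributions. \emph{Sankhy\=a A}, 85, 2023. arXiv:2204.13581.

\bibitem[Segal et~al.(2018)]{segal}
B.~D. Segal, T.~Braun, M.~R. Elliott, and H.~Jiang. Fast approximation of small p-values in permutation tests by partitioning the permutations. \emph{Biometrics}, 74, 2018. arXiv:1605.03992.

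\end{thebibliography}
\end{document}
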